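# Metastable coding schemes and non-Bayesian response in wide sigmoidal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-lazy Bayesian regime, the neurons of a wide sigmoidal network sort themselves into populations and break permutation symmetry. The posterior is usually read as the outcome of noisy training, and the broken symmetry as a harmless relabeling. We prove that the broken symmetry has observable consequences. We consider one hidden layer and a fixed positive temperature, with the width and the number of examples $P$ tending to infinity. First, on any data set whose single-neuron posterior has exponentially separated branches, and at subexponential width, a continuum of coding schemes with non-Bayesian population sizes survives Langevin training for a time exponential in $P$. Second, take well-conditioned inputs and sufficiently large scalar targets, and change the targets of an equilibrated network by a small amount $\varepsilon$. The fraction of positive readouts moves by only $O(\varepsilon^2)$ for an exponential time, while its Bayesian value can move by order $\varepsilon$. Third, for orthogonal inputs with a latent component and a nondegenerate coding scheme, we determine the first-order response on all but finitely many exponential time scales. It is the response of a posterior in which the sizes of certain groups of populations are held fixed. For generic perturbations it becomes Bayesian only beyond an explicit exponential time.

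## I. Introduction

A Bayesian theory of feature learning describes a trained network only if training reaches the posterior. Langevin dynamics does so eventually, and this fact underlies many recent theories [1–3]. Those theories also send the size of the problem to infinity, and the two limits need not commute.

Van Meegen and Sompolinsky [1] found that the posterior of a non-lazy sigmoidal network organizes its neurons into a *coding scheme*: a few large populations, each with its own readout weights and response pattern. The task determines the sizes of the populations. At the same time, an individual neuron does not change its population during sampling. These two findings raise a question: if no neuron changes its population, how do the populations acquire the sizes that the task demands?

Several lines of work suggest that nothing should go wrong. Barriers between the solutions of wide networks are conjectured to disappear after permuting the neurons [4]. Samplers mix much better in function space than in weight space [5]. The mean-field free energy is convex [6], and Langevin dynamics converges to its minimizer, although the known rates deteriorate exponentially at low noise [7]. For the standard $1/\sqrt N$ scaling, equilibration has been studied in [8, 9].

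Metastability is known from the unspecialized phase of committee machines [10] and has been observed near condensation transitions [11]. In those cases the network misses a feature. Here the network may have found every population of the posterior, and only their proportions are wrong. The closest mathematical precedent is the hysteresis of many-particle storage systems, modeled by a one-dimensional nonlocal Fokker–Planck equation [12]. The role of minimax barrier heights is classical in simulated annealing [13].

In this paper we show that population sizes act as conserved quantities, and we calculate the consequences for networks with one hidden layer. We treat three classes of data in turn: arbitrary data with a split single-neuron posterior, well-conditioned data with large targets, and structured data with a nondegenerate coding scheme. The last class contains the balanced binary toy task of [1] throughout its symmetry-broken phase at positive temperature.

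The main idea is a law of dry friction. Moving a fraction $x$ of the neurons over a barrier, faster than thermal activation would, dissipates free energy proportional to $x$. Changing the task by $\varepsilon$ makes only order $\varepsilon^2$ available. The posterior, however, requires $x$ of order $\varepsilon$.

## II. Results

### A. Setup

We use the network of [1] with one hidden layer and $m$ outputs,

$$f(x)=\frac1N\sum_{i=1}^N a_i\,\phi\!\left(\frac{w_i\cdot x}{\sqrt{N_0}}\right),\qquad \phi(z)=\tfrac12\big[1+\operatorname{erf}(\sqrt\pi z/2)\big].$$

The priors are $a_i\sim\mathcal N(0,I_m/P)$ and $w_i\sim\mathcal N(0,I_{N_0})$. A neuron is the vector $\theta=(\sqrt P a,w)$, so its prior $P_0$ is standard Gaussian. The training inputs are $x_1,\dots,x_P$, and their Gram matrix is $K_0=X^\top X/N_0$.

All limits are $P,N\to\infty$, at any relative rate unless stated otherwise. The number of outputs, the temperature $T>0$ and a bound on the entries of the targets are fixed. Constants $c,C>0$ do not depend on $P$, $N$ or $\varepsilon$.

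#### 1. Weight Posterior

For arrays indexed by the training inputs we use the inner product $\langle u,u'\rangle=P^{-1}\sum_\mu u_\mu\cdot u'_\mu$ and its norm $\|\cdot\|$. Put $z_\mu=w\cdot x_\mu/\sqrt{N_0}$ and $F(\theta)=(a\,\phi(z_\mu))_\mu$. The training outputs are $f=N^{-1}\sum_iF(\theta_i)$. With the rescaled temperature of [1], the posterior for targets $y$ is

$$Q_y\propto \exp\!\Big(-\frac{NP}{2T}\|y-f\|^2\Big)\,P_0^{\otimes N}. \tag{1}$$

Let $\pi_t\propto e^{P\langle t,F\rangle}P_0$ and $\Lambda(t)=P^{-1}\log P_0(e^{P\langle t,F\rangle})$. Let $t^*$ maximize

$$\langle t,y\rangle-\tfrac T2\|t\|^2-\Lambda(t). \tag{2}$$

Then $\pi^*=\pi_{t^*}$ is the single-neuron posterior of [1]. Under $Q_y$ the outputs concentrate at the *Bayesian outputs* $f^*=y-Tt^*$ (Appendix A).

#### 2. Noisy Training

Training on $y$ means the Langevin dynamics

$$d\Theta=\Gamma\,\nabla\log Q_y\,ds+\sqrt{2\Gamma}\,dB,\qquad \Theta=(\theta_1,\dots,\theta_N).$$

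The mobility $\Gamma$ is $1$ on the hidden weights and any number in $[1,P]$ on the readouts. The value $P$ gives plain Langevin dynamics in the original weights.

A *schedule of length $\varepsilon$* starts from $y$ and switches the targets at deterministic times, at most $e^{CP}$ times in all. The norms of the switches add up to at most $\varepsilon$. Both a sudden change and a finely discretized slow ramp are allowed.

A network with law $\nu$ is *equilibrated at $y$* if $\mathrm{KL}(\nu\,|\,Q_y)=o(NP)$. This only asks for the correct free energy to leading order, which is much weaker than closeness in total variation.

### B. Arbitrary Data

We say that $\pi^*$ *splits with barrier $\Delta>0$* if there is a smooth function $\chi(\theta)\in[0,1]$ with $|\nabla\chi|\le1$ and

$$\pi^*(\chi=1)\ge c,\qquad \pi^*(\chi=0)\ge c,\qquad \pi^*(0<\chi<1)\le e^{-\Delta P}.$$

This quantifies the disconnected branches that signal symmetry breaking in [1]. Put $p^*=\pi^*(\chi=1)$.

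**Theorem 1 (a continuum of coding schemes).** *Let the inputs be arbitrary and $\log N=o(P)$.*

*(a) Suppose that $\pi^*$ splits with barrier $\Delta$, and let $0<h<\Delta$. There are $\delta>0$ and a $C$-Lipschitz curve $(f_p)_{p\in[0,1]}$, with $\|f_{p^*}-f^*\|\to0$, such that the following holds. Whenever $\|f_p-f^*\|\le\delta$, there is a law $Q^p$ under which, in probability, the fraction of neurons with $\chi=1$ is $p+o(1)$ and $\|f-f_p\|\to0$. Training on $y$ changes $Q^p$ by $o(1)$ in total variation up to time $e^{hP}$.*

*(b) Let $m=1$, and let the positive and negative parts of $f^*$ both have norm at least $c_0>0$. Suppose that doubling the number of neurons, with the prefactor $1/N$ and the likelihood unchanged, changes the Bayesian outputs by at least $d>0$. Then $\pi^*$ splits with any barrier $\Delta<d^2/T$. Moreover, $\|f_p-f^*\|$ attains each fixed value in $(0,c_0)$ for large $P$.*

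Part (a) applies to all $p$ in an interval around $p^*$ whose length does not shrink with $P$. Population sizes and outputs are invariant under permutations, so these states remain distinct after any relabeling. Part (b) says that a network with outputs of both signs, which could use more neurons, has long-lived states with wrong outputs.

A weaker statement holds at every depth.

**Proposition 1.** *Add any number of fully connected layers with Gaussian priors below the hidden layer, and let $\log N=o(P)$. Let $\chi\in[0,1]$ be a smooth function of a neuron's readouts with $|\nabla\chi|\le1$, and put $\chi_i=\chi(\theta_i)$. Suppose that the posterior satisfies $Q(0<\chi_1<1)\le e^{-\Delta P}$ and*

$$Q(\chi_1=1,\ \chi_2=0,\ |a_1|\le C,\ |a_2|\le C)\ge c.$$

*Then the spectral gap of training, restricted to permutation-invariant observables, is at most $e^{-\Delta P+o(P)}$.*

### C. Well-Conditioned Data

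Theorem 1 uses prepared initial states. The next theorem shows that a small change of the task is enough to leave equilibrium.

**Theorem 2 (conservation law).** *Let $m=1$. Suppose that $K_0$ has unit diagonal and eigenvalues in $[\lambda,1/\lambda]$, and that $\|y\|\ge8(1+T)/\sqrt\lambda$.*

*(a) There are $h,\varepsilon_0,C>0$, depending only on $\lambda$, $T$ and the bound on the targets, with the following property. If the network is equilibrated at $y$ and follows a schedule of length $\varepsilon\le\varepsilon_0$, then the expected fraction of positive readouts changes by at most $C\varepsilon^2+o(1)$ up to time $e^{hP}$.*

*(b) Suppose also that $y$ has mean zero. There is a constant $\beta_0$ such that, for each small $\varepsilon$ and all large $P$, some offset $|\beta|\le\beta_0$ has the following property. The posterior means of this fraction for the targets $y+\beta\mathbf 1$ and $y+(\beta+\varepsilon)\mathbf 1$ differ by at least $\varepsilon/(3\beta_0)$.*

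Adding an offset to centered targets does not decrease their norm, so (a) applies at the offset provided by (b). Thus even an exact posterior sample fails to adapt to a slightly shifted task. Extra width does not help, since $N$ may grow arbitrarily fast. The hypothesis on $K_0$ holds, for example, with high probability for normalized Gaussian inputs with $P/N_0\to\alpha<1$.

### D. Structured Data

Suppose that the examples have finitely many types $j$, with limiting frequencies $q_j>0$. Type $j$ has a target $y_j\in\mathbb R^m$ and a latent vector $\xi_j\in\mathbb R^k$. An input of this type is

$$x_\mu/\sqrt{N_0}=(\xi_j/\sqrt P,\ e_\mu),$$

where the $e_\mu$ are orthonormal. For $k=0$ this is the toy task of [1]. All targets in this section are constant on types.

Write $w=(\sqrt P b,g)$ and $v=(a,b)$, so that $z_\mu=b\cdot\xi_j+g_\mu$. A test input has a fresh direction $e$. Averaging the weights in that direction over their prior gives the test predictor

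$$f_{\rm test}(\xi)=\frac1N\sum_i\Phi_\xi(v_i),\qquad \Phi_\xi(a,b)=a\,\mathbb E\,\phi(b\cdot\xi+Z),\qquad Z\sim\mathcal N(0,1).$$

#### 1. Posterior

For $t$ constant on types, the marginal of $v$ under $\pi_t$ is governed by the energy

$$E(v;t)=\tfrac12|v|^2-\sum_jq_j\log\mathbb E\,e^{a\cdot t_j\,\phi(b\cdot\xi_j+Z)}.$$

The mean output of a neuron with given $v$ is $M(v;t)=-\nabla_tE(v;t)$, where the gradient refers to $\langle\cdot,\cdot\rangle$. By Laplace's method, $\Lambda(t)\to-\min_vE(v;t)$. Hence $t^*$ converges to the maximizer $t^\infty$ of the limit of (2).

The global minimizers of $E(\cdot\,;t^\infty)$ are the *codes*. Optimality of $t^\infty$ says that $y-Tt^\infty$ is a convex combination of their outputs. We call the task *regular* if:

- there are finitely many codes $v_1,\dots,v_n$, each with a positive definite Hessian $H_\gamma$;
- the outputs $M_\gamma=M(v_\gamma;t^\infty)$ are affinely independent;
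- all the weights in $y-Tt^\infty=\sum_\gamma p_\gamma M_\gamma$ are positive.

Let $\hat p_\gamma$ be the fraction of neurons in a small fixed ball around $v_\gamma$. For a regular task, an equilibrated network has $\hat p_\gamma\to p_\gamma$ (Appendix D). This is the redundant coding scheme of [1].

#### 2. Training

Put $E_*=E(\cdot\,;t^\infty)-\min E(\cdot\,;t^\infty)$. The barrier $\Delta_{\gamma\gamma'}$ between two distinct codes is the infimum, over paths joining them, of the maximum of $E_*$ along the path. At *level $h\ge0$*, two distinct codes belong to the same *cluster* if $\Delta_{\gamma\gamma'}<h$.

Let $L_\gamma=\partial_vM(v_\gamma;t^\infty)$, with adjoint $L_\gamma^*$. The susceptibility at fixed population sizes is the positive semidefinite operator

$$\Sigma=\sum_\gamma p_\gamma\big[\partial_tM(v_\gamma;t^\infty)+L_\gamma H_\gamma^{-1}L_\gamma^*\big].$$

For a change $\eta$ of the targets, consider the linear system

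$$\begin{aligned}
(T+\Sigma)u+\sum_\gamma\dot p_\gamma M_\gamma&=\eta,\\
\sum_{\gamma\in\mathcal C}\dot p_\gamma&=0&&\text{for each cluster }\mathcal C,\\
\langle M_\gamma-M_{\gamma'},u\rangle&=0&&\text{for }\gamma,\gamma'\text{ in the same cluster}.
\end{aligned}\tag{3}$$

The second line conserves the size of each cluster. The third keeps the codes within a cluster at equal energy. The system has a unique solution $(u,\dot p)$. With a single cluster, this solution is the derivative of the Bayesian pair $(t^\infty,p)$ in the direction $\eta$.

For a random quantity $X$, we write $X=O(\varepsilon^2)$ if $\limsup\mathbb E\min(|X|,1)\le C\varepsilon^2$.

**Theorem 3 (response across time scales).** *Let the task be regular and the network equilibrated at $y$. Let $D\to\infty$ and $P^{-1}\log D\to h\in[0,\infty)$, where $h$ is not one of the barriers. Apply a schedule of sufficiently small length $\varepsilon$ that ends at $y+\varepsilon\eta$ by time $D$. Form the clusters at level $h$.*

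*(a) At any time $s\le2D$, each cluster satisfies $\sum_{\gamma\in\mathcal C}(\hat p_\gamma-p_\gamma)=O(\varepsilon^2)$.*

*(b) At a uniformly random time in $[D,2D]$,*

$$\begin{aligned}
\hat p_\gamma&=p_\gamma+\varepsilon\dot p_\gamma+O(\varepsilon^2),\\
\bar f&=y-Tt^\infty+\varepsilon(\eta-Tu)+O(\varepsilon^2),\\
f_{\rm test}(\xi)&=\sum_\gamma(p_\gamma+\varepsilon\dot p_\gamma)\,\Phi_\xi\big(v_\gamma+\varepsilon H_\gamma^{-1}L_\gamma^*u\big)+O(\varepsilon^2).
\end{aligned}$$

*Here $(u,\dot p)$ solves (3), and $\bar f$ is the vector of training outputs averaged within each type.*

*(c) If there is more than one cluster, then $u$ differs from its Bayesian value for all $\eta$ outside a proper linear subspace.*

The response is therefore a staircase in $P^{-1}\log D$. All diverging polynomial times lie on the first step, $h=0$. There the neurons adjust within their populations, and no population changes its size to first order. The last step, which is the Bayesian one, begins at the largest barrier.

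**Corollary 1.** *Let $y(x)$, $x\in[0,1]$, be a $C^1$ path of regular tasks along which the vector of Bayesian population sizes has nonvanishing derivative. Start from any law, for instance the prior, and move the targets monotonically along the path in time $e^{o(P)}$. Then the network is equilibrated at no more than countably many points of the path.*

#### 3. Generalization

Consider the balanced binary toy task of [1]: $k=0$, $m=1$ and targets $\pm Y$. Put

$$\ell(x)=\log\mathbb E\,e^{x(\phi(Z)-1/2)},\qquad \kappa=\ell''(0)=\frac1{2\pi}\arcsin\frac{\pi}{\pi+2}.$$

**Proposition 2.** *For every $0<T<Y\sqrt\kappa$, the task is regular, with two codes $\pm a_*$ of equal size. We have $t^\infty=(\tau,-\tau)$, where*

$$a_*=\tau\ell'(a_*\tau),\qquad Y=T\tau+a_*^2/\tau.$$

*The barrier is $\Delta=\ell(a_*\tau)-a_*^2/2>0$. If both targets are raised by $\varepsilon$ in Theorem 3, the test predictor moves, up to $O(\varepsilon^2)$, by*

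$$\varepsilon\quad\text{if }h>\Delta,\qquad\qquad \frac{\varepsilon}{1+4H\,[T+a_*^2\ell''(a_*\tau)]}\quad\text{if }h<\Delta,$$

*where $H=1-\tau^2\ell''(a_*\tau)>0$. The first value is the Bayesian one.*

The second value is strictly smaller, and the formula remains so as $T\to0$. The trained network and the posterior can thus both fit the training set almost perfectly and still predict differently.

## III. Discussion

We have shown, under the hypotheses above, that permutation symmetry breaking creates conservation laws. A trained network then remembers its history through the sizes of its populations.

*Permutation Symmetry Breaking.* Label switching is harmless when the separated modes are permuted copies of one another. A wide network has further modes, obtained by transferring neurons between populations. These are not permuted copies, and the barriers that prevent relabeling also separate them.

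*Convexity.* The free energy is convex under reweighting of neurons, but Langevin dynamics has to transport them. Van Meegen and Sompolinsky observed that the order parameter tunes all codes to the same energy [1]; see also the mixed phase of [2]. A phase with several codes is consequently a region of first-order coexistence. This is why Corollary 1 concerns whole paths of tasks.

*Limitations.* Theorems 2 and 3 concern small changes of the targets, although $\varepsilon$ does not shrink with the system size. We do not determine the population sizes selected by training from the prior at one fixed target. Symmetry can make them correct, and at moderate $P$ low barriers can be crossed, so the results do not contradict the simulations in [1]. Regularity is an open condition, but we verify it only for the binary toy task. For deeper networks we prove only Proposition 1.

## Appendix A: Posterior and Dissipation

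Let $I(\rho|\pi)=\rho\big(|\nabla\log(d\rho/d\pi)|^2\big)$ be the Fisher information. We use the following standard facts [14].

- The entropy inequality is $\rho(U)\le\mathrm{KL}(\rho|\pi)+\log\pi(e^U)$.
- A logarithmic Sobolev inequality (LSI), $\mathrm{KL}\le CI$, holds for uniformly log-concave laws. It is stable under products and bounded perturbations, and it implies
$$|\rho(U)-\pi(U)|\le C\,\mathrm{Lip}(U)\,I(\rho|\pi)^{1/2}. \tag{A1}$$
- During training on a fixed target, $\mathrm{KL}(\nu_s|Q)$ decreases at rate at least $I(\nu_s|Q)$. For a bounded Lipschitz function $U$ of the hidden weights, $\partial_s\nu_s(U)=-\nu_s\big(\nabla U\cdot\nabla\log(d\nu_s/dQ)\big)$.

### 1. Statics

Under $\pi^*$, the readout given $w$ is $\mathcal N(\hat a(w),I/P)$, where

$$\hat a(w)=P^{-1}\sum_\mu t^*_\mu\phi(z_\mu),\qquad |\hat a|\le\|t^*\|.$$

Integrating out the readout also gives $0\le\Lambda(t)\le\|t\|^2/2$. Stationarity in (2) reads $f^*=\pi^*(F)$. Since $\Lambda$ is convex, $f^*$ and $Tt^*$ are $1$-Lipschitz functions of $y$, and both vanish at $y=0$. Also $|f_\mu^*|\le\|t^*\|$. It follows that

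$$\frac{\|y\|}{1+T}\le\|t^*\|\le\frac{\|y\|}{T},\qquad \max_\mu|t^*_\mu|\le C. \tag{A2}$$

Completing the square in (1), as in the particle approximation of [15], gives

$$Q_y=\mathcal Z^{-1}e^{-NP\|f-f^*\|^2/2T}\,(\pi^*)^{\otimes N},\qquad e^{-CP}\le\mathcal Z\le1. \tag{A3}$$

The lower bound is Jensen's inequality, because $\|f-f^*\|^2$ has mean at most $C/N$ under the product measure. Hence every law $\nu$ satisfies

$$\frac{\mathrm{KL}(\nu|(\pi^*)^{\otimes N})}{NP}+\frac{\nu(\|f-f^*\|^2)}{2T}\le\frac{\mathrm{KL}(\nu|Q_y)}{NP}+\frac CN. \tag{A4}$$

By the entropy inequality, any function $U\ge0$ of one neuron then satisfies

$$\nu\Big(\frac1N\sum_iU(\theta_i)\Big)\le\frac{\mathrm{KL}(\nu|Q_y)}{NP}+\frac CN+\frac1P\log\pi^*(e^{PU}). \tag{A5}$$

### 2. Dissipation

Consider a network equilibrated at $y$ and a schedule $y(s)$ of length $\varepsilon$. Stars refer to the initial target. By Markov's inequality we may condition the initial law on an event of probability $1-o(1)$ on which $d\nu_0/dQ_y\le e^{o(NP)}$. This does not affect the conclusions of Theorems 2 and 3, so we assume this density bound.

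Put $\mathcal I(s)=I(\nu_s|Q_{y(s)})/(NP)$. For a large constant $A$ and $0<\delta\le1$, let

$$\mathcal G=\Big\{\|f-f^*\|\le\delta,\ \ N^{-1}\textstyle\sum_i|a_i|^2\le A\Big\}.$$

**Lemma 1.** *Let $\varepsilon\le\delta/8$. Uniformly in $s$,*

$$\int_0^s\mathcal I+\frac{\mathrm{KL}(\nu_s|Q_y)}{NP}+\nu_s(\|f-f^*\|^2)\le C\varepsilon^2+o(1),$$

*and $P^{-1}\log\nu_s(\mathcal G^c)\to-\infty$.*

*Proof.* The posteriors form an exponential family in the target. For targets $y',y''$ within $\varepsilon$ of $y$, therefore,

$$\log(Q_{y'}/Q_{y''})=(NP/T)\langle y''-y',\tilde f-f\rangle,$$

where $\tilde f$ is the posterior mean of $f$ averaged over the segment from $y'$ to $y''$. By (A4), $\|\tilde f-f^*\|\le2\varepsilon$ for large $N$. Thus

$$\big|\log(Q_{y'}/Q_{y''})\big|\le\frac{NP}{T}\|y'-y''\|\big(\|f-f^*\|+2\varepsilon\big). \tag{A6}$$

Let $b^2=\sup_s\nu_s(\|f-f^*\|^2)$, which is finite by induction over the switches. Summing (A6) over the switches gives

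$$\frac{\mathrm{KL}(\nu_s|Q_{y(s)})}{NP}+\int_0^s\mathcal I\le\frac{\varepsilon(b+2\varepsilon)}{T}+o(1).$$

Now (A4), applied at $y(s)$, gives $b\le\varepsilon+\sqrt{2\varepsilon(b+2\varepsilon)+o(1)}$. Hence $b\le C\varepsilon+o(1)$. One more use of (A6) replaces $Q_{y(s)}$ by $Q_y$.

For the tail bound, (A3) and the Gaussian tails of the readouts give $Q_{y(s)}(\mathcal G^c)\le2e^{-NP\delta^2/4T}$. At each switch, discard the mass outside $\mathcal G$. Training does not increase the supremum of a density relative to the current posterior. By (A6), the density of the retained mass is therefore at most

$$\exp\big(NP[\varepsilon(\delta+2\varepsilon)/T+o(1)]\big)\le e^{NP\delta^2/6T}.$$

Adding up the discarded masses gives $\nu_s(\mathcal G^c)\le2(e^{CP}+1)e^{-NP\delta^2/12T}$. ∎

Combining Lemma 1 with (A5) yields a fact that we use repeatedly:

$$\pi^*(B)\le e^{-cP}\quad\Longrightarrow\quad \nu_s\Big(\frac1N\sum_i1_B(\theta_i)\Big)\le C\varepsilon^2+o(1). \tag{A7}$$

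### 3. Friction

Assume from now on in this appendix that $\|K_0\|_{\rm op}\le C$. Given the other neurons, the posterior of neuron $i$ is

$$\pi^i\propto\exp\Big(P\langle t^i,F\rangle-\frac{P\|F\|^2}{2TN}\Big)P_0,\qquad t^i=\frac1T\Big(y(s)-\frac1N\sum_{i'\ne i}F(\theta_{i'})\Big).$$

Call this environment *good* if $\|t^i-t^*\|\le2\delta/T$ and $\max_\mu|t^i_\mu|\le C$. On $\mathcal G$ all environments are good, for a constant $C$ independent of $\delta$. If $\nu^i$ denotes the conditional law of neuron $i$ under $\nu_s$, then

$$\mathcal I(s)=\frac1{NP}\sum_i\mathbb E\,I(\nu^i|\pi^i).$$

Split a neuron as $\theta=(\sqrt Pv,g)$, with $v=a$ in Appendix C and $v=(a,b)$ in Appendix D. Let $\hat v(w)$ be $v$ with $a$ replaced by $\hat a(w)$. Call a set $S$ a *gate of height $h$* if, in every good environment and for every law $\rho$ of one neuron,

$$\rho(v\in S)\le\frac CP\,I(\rho|\pi^i)+e^{-hP}. \tag{A8}$$

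**Lemma 2 (friction).** *Let $S$ be a gate of height $h$. Let $\chi_0(v)\in[0,1]$ be smooth with bounded gradient, and suppose that $S$ contains the $r_0$-neighborhood of the support of $\nabla\chi_0$. Put $X=N^{-1}\sum_i\chi_0(\hat v(w_i))$. If $\delta$ is small and $\varepsilon\le\delta/8$, then for every $1$-Lipschitz $\Psi$, every $h'<h$ and all $s\le e^{h'P}$,*

$$|\mathbb E\Psi(X_s)-\mathbb E\Psi(X_0)|\le C\varepsilon^2+o(1).$$

*Proof.* Let $\hat S=\{w:\hat v(w)\in\operatorname{supp}\nabla\chi_0\}$. In a good environment, the readout given $w$ is Gaussian under $\pi^i$. Its covariance is at most $I/P$, and its mean is within $r_0/2$ of $\hat a(w)$.

Let $I_w$ be the Fisher information of $\rho(\cdot|w)$ relative to this Gaussian. The Gaussian LSI and the entropy inequality for $cP\,1\{|a-\hat a|\ge r_0\}$ give

$$1\le2\rho\big(|a-\hat a|<r_0\,\big|\,w\big)+CI_w/P.$$

Integrating over $w\in\hat S$ and using (A8), we obtain

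$$\rho(\hat S)\le CI(\rho|\pi^i)/P+2e^{-hP}.$$

The gradient of $\chi_0(\hat v(w))$ has norm at most $CP^{-1/2}1_{\hat S}$. Hence

$$\begin{aligned}
|\partial_s\mathbb E\Psi(X_s)|&\le\frac C{N\sqrt P}\sum_i\nu_s\Big(1_{\hat S}(w_i)\,\Big|\nabla_i\log\frac{d\nu_s}{dQ_{y(s)}}\Big|\Big)\\
&\le\frac CN\sum_i\nu_s(w_i\in\hat S)+C\mathcal I(s)\\
&\le C\big(\mathcal I(s)+e^{-hP}+\nu_s(\mathcal G^c)\big).
\end{aligned}$$

Integrate in time and apply Lemma 1. ∎

### 4. Reduction to Low Dimension

Write the $v$-marginal of $\pi^i$ as a multiple of $e^{-PE^i(v)}dv$. Let $R(v)^2$ be the density of the $v$-marginal of $\rho$ relative to it. The next estimate is the two-scale argument of [16].

**Lemma 3.** *Suppose that, in good environments, the laws $\pi^i(\cdot|v)$ satisfy a uniform LSI for $v$ in a bounded open set $\mathcal O$. Then*

$$\frac1{P^2}\int_{\mathcal O}|\nabla R|^2\,d\pi^i\le\frac CP\,I(\rho|\pi^i).$$

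*Proof.* The function $U=\nabla_v\log\pi^i(v,g)$ is $C\sqrt P$-Lipschitz in $g$. Differentiating the marginal density gives

$$\nabla\log R^2=\rho\big(\nabla_v\log(d\rho/d\pi^i)\,\big|\,v\big)+\rho(U|v)-\pi^i(U|v).$$

Bound the first term by Cauchy–Schwarz, recalling that the coordinate in $\theta$ is $\sqrt Pv$. Bound the remaining difference by (A1). Then square and integrate against $\rho$. ∎

**Summary:** The flux through a gate is bounded by the dissipation, and the total dissipation is of order $\varepsilon^2$.

## Appendix B: Arbitrary Data

### 1. Proof of Theorem 1(a)

Put $\chi^1=\chi$ and $\chi^0=1-\chi$. For $j\in\{0,1\}$, define $\Lambda_j$ and $\pi_{j,t}$ with the prior $(\chi^j)^2P_0$ in place of $P_0$. Let $t_p$ maximize (2) with $\Lambda$ replaced by $p\Lambda_1+(1-p)\Lambda_0$, and put $f_p=y-Tt_p$.

For $t$ in a bounded set, the splitting hypothesis gives $\Lambda_j(t)\ge-C$. The Gaussian prior on the readouts then gives $\pi_{j,t}(|a|^2)\le C$, and so $\|\nabla\Lambda_j(t)\|\le C$. At $p=p^*$, the gradient of the objective at $t^*$ is $o(1)$. Strong concavity now shows that $\|t_{p^*}-t^*\|\to0$, that $t_p$ is bounded, and that $t_p$ is $C$-Lipschitz in $p$.

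Round $p$ so that $pN$ is an integer. Give $pN$ neurons the label $j(i)=1$ and the others the label $0$. Define

$$Q^p=\psi^2Q_y,\qquad \psi\propto\prod_i\chi^{j(i)}(\theta_i).$$

The calculation in (A3), with the product of the laws $\pi_{j(i),t_p}$, shows that $\|f-f_p\|\to0$ under $Q^p$.

Let $S=\{0<\chi<1\}$, and put

$$\omega_i=\frac{Q_y\big(1_S(\theta_i)\prod_{i'\ne i}\chi^{j(i')}(\theta_{i'})^2\big)}{Q_y\big(\prod_{i'}\chi^{j(i')}(\theta_{i'})^2\big)}.$$

Completing the square gives

$$\omega_i=\frac{\pi^*\big(1_S\,e^{P\langle t_p-t^*,F\rangle}\,\Xi\big)}{\pi^*\big((\chi^{j(i)})^2e^{P\langle t_p-t^*,F\rangle}\,\Xi\big)}.$$

Here $\Xi(\theta_i)\le1$ is the average of $e^{-NP\|f-f_p\|^2/2T}$ over the other neurons, under their product law.

Fix a large $A_1$. On $\{|a_i|\le A_1\}$, Jensen's inequality gives $\Xi\ge e^{-CP}$, with $C$ independent of $A_1$ once $N$ is large. Configurations with $\|f-f_p\|>C'/\sqrt N$ therefore contribute negligibly to $\Xi$ if $C'$ is large. On the remaining configurations, changing $\theta_i$ within $\{|a_i|\le A_1\}$ changes the exponent by $O(P/\sqrt N)$. So $\Xi$ varies by a factor $e^{o(P)}$ on this set.

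The part $|a_i|>A_1$ contributes at most $e^{-\Delta P}$ to $\omega_i$ when $A_1$ is large. Consequently

$$\omega_i\le\exp\big(-P[\Delta-2A_1\|t_p-t^*\|-o(1)]\big).$$

For small $\delta$, this is at most $e^{-h_1P}$ with some $h_1>h$.

Since $Q^p(\theta_i\in S)\le\omega_i$, the population fraction is as claimed. The Dirichlet form of the dynamics satisfies $\mathcal E(\psi)\le P\sum_i\omega_i$. Let $\Theta_s$ be the stationary dynamics. By reversibility and Cauchy–Schwarz, training for time $s$ changes the density $\psi^2$ in $L^1(Q_y)$ by at most

$$\mathbb E|\psi(\Theta_s)^2-\psi(\Theta_0)^2|\le2\sqrt{2s\,\mathcal E(\psi)}.$$

This is $o(1)$ for $s\le e^{hP}$, because $\log N=o(P)$. ∎

### 2. Proof of Theorem 1(b)

By the argument for (A3), the doubled network has outputs $y-Tt_2$, where $t_2$ maximizes (2) with $2\Lambda$ in place of $\Lambda$. Adding the strong concavity inequalities at the two maximizers gives

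$$\Lambda(t^*)-\Lambda(t_2)\ge T\|t^*-t_2\|^2\ge d^2/T.$$

Since $\Lambda\ge0$, we obtain

$$\pi^*(|a|\le P^{-1/2})\le e^{-P\Lambda(t^*)+\sqrt P\|t^*\|}\le e^{-Pd^2/T+o(P)}.$$

Let $\chi$ be a smooth step in $\sqrt Pa$ that rises from $0$ to $1$ on $[-1,1]$. We have $f^*=\pi^*(F)$, $0<\phi<1$ and $\pi^*(a^2)\le C$. Outputs of both signs therefore force $\pi^*(\chi=1)\ge c$ and $\pi^*(\chi=0)\ge c$.

At $p=0$, every entry of $f_p$ is at most $P^{-1/2}$. Hence $\|f_0-f^*\|\ge c_0-o(1)$, and continuity gives the intermediate values. ∎

### 3. Proof of Proposition 1

Condition on everything except neurons $1$ and $2$ of the last hidden layer. Their law is proportional to

$$\sigma(d\theta_1)\,\sigma(d\theta_2)\,e^{-P\langle F(\theta_1),F(\theta_2)\rangle/(TN)}$$

for some measure $\sigma$. On $\{|a_1|,|a_2|\le C\}$, the exponent has absolute value at most $J=C^2P/(TN)=o(P)$.

Let $r_{jj'}$ be the conditional probability of this event together with $(\chi_1,\chi_2)=(j,j')$. Comparison with the product measure gives $\max(r_{11},r_{00})\ge e^{-2J}r_{10}$. The conditional variance of $\chi_1+\chi_2$ is thus at least $e^{-2J}r_{10}^2$.

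The permutation-invariant observable $\sum_i\chi_i$ therefore has variance at least $c^2e^{-2J}$. Its Dirichlet form is at most $NPe^{-\Delta P}$. The ratio bounds the spectral gap. ∎

## Appendix C: Well-Conditioned Data

The landscape of one neuron may be complicated for general data. Near zero readout, however, it is effectively one-dimensional, and that is where we place the gate.

### 1. Proof of Theorem 2(a)

Choose $a_0>0$ small. For $|a|\le a_0$, the conditional potential $V$ of $w$ satisfies $\tfrac12\le\nabla^2V\le2$. This holds under $\pi^*$ and in every good environment, because the entries of $t^*$ and $t^i$ are bounded and $\|K_0\|_{\rm op}\le1/\lambda$. In particular, Lemma 3 applies on $(-a_0,a_0)$.

Write the marginal of $a$ under $\pi^*$ as a multiple of $e^{-PE_*(a)}$. Then

$$E_*''(a)=1-P\operatorname{Var}(\hat a\,|\,a).$$

For a unit vector $e$, integration by parts gives $\operatorname{Cov}(\hat a,e\cdot\nabla V)=e\cdot\mathbb E\nabla\hat a$ and $\operatorname{Var}(e\cdot\nabla V)\le2$. Therefore

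$$P\operatorname{Var}(\hat a\,|\,a)\ge\frac P2\,|\mathbb E(\nabla\hat a\,|\,a)|^2\ge\frac\lambda2\,\big\|\big(t^*_\mu\,\mathbb E[\phi'(z_\mu)|a]\big)_\mu\big\|^2.$$

At $a=0$, each expectation on the right equals $\kappa_1=(4+2\pi)^{-1/2}$. The conditional laws at $a$ and at $0$ have relative Fisher information at most $Ca_0^2P$. By (A1), the norm on the right is thus at least $\kappa_1\|t^*\|-Ca_0$.

By (A2) and the hypothesis on $y$, we have $\lambda\kappa_1^2\|t^*\|^2\ge64/(4+2\pi)>6$. After decreasing $a_0$, we conclude that

$$E_*''\le-1\quad\text{on }[-a_0,a_0].$$

For $|a|\le a_0/2$, one of the points $a\pm a_0/2$ therefore has an energy lower by at least $a_0^2/8$. It follows that

$$\pi^*(|a|\le a_0/2)\le2e^{-Pa_0^2/8}. \tag{C1}$$

Concavity also gives $|E_*'|\ge a_0/4$ on an interval $J$, which is one of $\pm[a_0/4,a_0/2]$. Comparing the conditional laws by (A1) again shows that $|(E^i)'-E_*'|\le C\delta+o(1)$ in good environments. For small $\delta$, then, $(E^i)'$ has constant sign on $J$ and absolute value at least $c_1=a_0/8$.

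Let $S$ be the middle third of $J$, and put

$$\zeta(a)=\big(e^{-c_1P\operatorname{dist}(a,S)/2}-e^{-c_1P|J|/6}\big)_+ .$$

This function is supported in $J$, is at least $1/2$ on $S$, and satisfies $|\zeta'|\le\tfrac12c_1P(\zeta+e^{-c_1P|J|/6})$. Since $(\zeta R^2e^{-PE^i})'$ integrates to zero,

$$c_1P\int\zeta R^2\,d\pi^i\le\int\big(|\zeta'|R^2+2\zeta R|R'|\big)\,d\pi^i.$$

Young's inequality gives

$$\int\zeta R^2\,d\pi^i\le2e^{-c_1P|J|/6}+\frac{16}{c_1^2P^2}\int_J|R'|^2\,d\pi^i.$$

By Lemma 3, $S$ is a gate of positive height.

Apply Lemma 2 with $\Psi(x)=x$ and a step $\chi_0$ that rises from $0$ to $1$ in the middle third of $S$. By (C1) and the Gaussian law of $a-\hat a$, we have $\chi_0(\hat a)=1\{a>0\}$ outside a set of $\pi^*$-probability $e^{-cP}$. Equation (A7) completes the proof. ∎

### 2. Proof of Theorem 2(b)

Consider the targets $y+\beta\mathbf 1$, and put $\bar t=\langle t^*,\mathbf 1\rangle$. Since $\langle t^*,f^*\rangle=\pi^*(\hat a^2)\ge0$, we have

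$$\beta\bar t\ge T\|t^*\|^2-\|t^*\|\,\|y\|.$$

By (A2), $\|t^*\|\ge|\beta|/(1+T)$. There is therefore a constant $\beta_0$ such that, for $|\beta|\ge\beta_0$, the number $\bar t$ has the sign of $\beta$ and $|\bar t|\ge1/(1+T)$.

The identity $\phi(-z)=1-\phi(z)$ gives $\pi^*(-a,-w)=e^{-Pa\bar t}\,\pi^*(a,w)$. Combine this with (C1) and (A5). The posterior fraction of positive readouts is $o(1)$ at $\beta=-\beta_0$, and it is $1-o(1)$ for $\beta\in[\beta_0,2\beta_0]$.

Starting from $-\beta_0$, take $\lceil2\beta_0/\varepsilon\rceil$ steps of size $\varepsilon$. If $\varepsilon\le\beta_0/2$ and $P$ is large, one of these steps increases the fraction by at least $\varepsilon/(3\beta_0)$. ∎

## Appendix D: Structured Data

### 1. Posterior

Pair the first line of the homogeneous version of (3) with $u$. The other two lines remove the term containing $\dot p$, so $u=0$. Affine independence then gives $\dot p=0$. The third line amounts to $|\mathcal C|-1$ equations for each cluster, so the system is square and invertible.

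Let $-\Lambda_\gamma(t)$ be the local minimum of $E(\cdot\,;t)$ near $v_\gamma$. Near a regular task, the Bayesian solution is given by

$$y-Tt=\sum_\gamma p_\gamma\nabla\Lambda_\gamma(t),\qquad \Lambda_1(t)=\dots=\Lambda_n(t),\qquad \sum_\gamma p_\gamma=1.$$

The linearization of these equations is (3) with one cluster. By the implicit function theorem, regularity is open and the Bayesian derivative is as stated.

Choose small disjoint balls $B_\gamma$ around the codes, and let $\mathsf d(v)$ be the distance from $v$ to the nearest code. Nondegeneracy and quadratic growth give $E_*\ge c\,\mathsf d^2$. Hence $\pi^*(e^{cP\mathsf d^2/2})=e^{o(P)}$, and (A5) with Lemma 1 gives

$$\frac1N\sum_i\mathsf d(v_i)^2=O(\varepsilon^2). \tag{D1}$$

In particular, the neurons outside the balls contribute $O(\varepsilon^2)$ to the population sizes, the outputs and the test predictor.

For an equilibrated network, the average in (D1) is $o(1)$ and $\|f-f^*\|\to0$. Let $\bar F$ denote $F$ averaged within types. Under $\pi^*(\cdot|v)$ the $g_\mu$ are independent. Hoeffding's inequality therefore allows us to apply (A5) to $c|\bar F-\pi^*(\bar F|v)|^2$, restricted to the balls. This gives $\sum_\gamma\hat p_\gamma M_\gamma\to y-Tt^\infty$ in probability. Affine independence yields $\hat p\to p$.

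### 2. Proof of Theorem 3(a)

In a good environment and for bounded $v$, the law $\pi^i(\cdot|v)$ is a product of bounded perturbations of standard Gaussians. Lemma 3 therefore applies on every bounded set. On such a set, $E^i$ is within $\delta_1=C\delta$ of $E_*$ in $C^1$ for large $P$, up to an additive constant that we subtract.

The critical points of $E_*$ form a compact set. By Sard's theorem we can choose $h_+$ and $r>0$ such that:

- $h_+-3r>h$;
- no barrier lies in $[h,h_+]$;
- no critical value of $E_*$ lies in $[h_+-3r,h_+]$.

Let $\Omega$ be the component of $\{E_*<h_+\}$ that contains a given cluster $\mathcal C$. It contains no other code. The set $\Omega_0=\Omega\cap\{E_*<h_+-2r\}$ is a smooth domain. It is connected, because the gradient flow carries $\Omega$ into it. We claim that

$$S=\Omega\cap\{E_*>h_+-r\}$$

is a gate of height $h_+-3r$.

Take $\delta$ so small that $\delta_1\le r/8$ and $\nabla E^i\cdot\nabla E_*\ge\frac34|\nabla E_*|^2$ on the collar $\Omega\setminus\Omega_0$. Put $\zeta=\min\{1,e^{P(E_*-h_++r)/2}\}$. For large $P$, on the collar,

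$$\operatorname{div}\big(\zeta R^2e^{-PE^i}\nabla E_*\big)\le\Big(-cP\zeta R^2+\frac CP|\nabla R|^2\Big)e^{-PE^i}.$$

The flux through the outer boundary is nonnegative. The divergence theorem thus gives

$$cP\int_SR^2e^{-PE^i}\le\frac CP\int_\Omega|\nabla R|^2e^{-PE^i}+Ce^{-P(h_+-3r/2-\delta_1)}\int_{\partial\Omega_0}R^2. \tag{D2}$$

Let $B\subset\Omega_0$ be a ball on which $E_*\le r$. The trace and Poincaré inequalities on the fixed domain $\Omega_0$ give

$$\begin{aligned}
\int_{\partial\Omega_0}R^2&\le C\int_{\Omega_0}|\nabla R|^2+C\int_BR^2\\
&\le Ce^{P(h_+-2r+\delta_1)}\int_{\Omega_0}|\nabla R|^2e^{-PE^i}+Ce^{P(r+\delta_1)}\int_BR^2e^{-PE^i}.
\end{aligned}$$

Insert this into (D2). The first term acquires a coefficient at most $Ce^{-Pr/4}$, and the second a coefficient at most $Ce^{-P(h_+-11r/4)}$. Normalizing the measure and applying Lemma 3 proves the claim.

Choose $\chi_0$ equal to $1$ on $\Omega\cap\{E_*\le h_+-2r/3\}$ and to $0$ outside $\Omega\cap\{E_*<h_+-r/3\}$. Outside a set of $\pi^*$-probability $e^{-cP}$, the function $\chi_0(\hat v)$ equals the indicator of $v\in\bigcup_{\gamma\in\mathcal C}B_\gamma$. Apply Lemma 2 with $\Psi(x)=|x-\sum_{\gamma\in\mathcal C}p_\gamma|$. Together with (A7) and the initial convergence $\hat p\to p$, this proves (a). ∎

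### 3. Proof of Theorem 3(b) and (c)

Expectations now include the random time. By Lemma 1,

$$\mathbb E\,\mathcal I\le C/D. \tag{D3}$$

We use this small Fisher information to obtain local equilibrium, in the spirit of [17].

We may work on $\mathcal G$. Put $t=(y+\varepsilon\eta-f)/T$, let $\bar t$ be its average within types, and put $\hat u=\bar t-t^\infty$. Lemma 1 gives $\|t-t^\infty\|^2=O(\varepsilon^2)$. On bounded sets of $v$, Taylor expansion gives

$$\|E^i-E(\cdot\,;\bar t)\|_{C^1}+|\pi^i(\bar F|v)-M(v;\bar t)|\le C\|t-\bar t\|^2+o(1), \tag{D4}$$

up to an additive constant in $E^i$. The first-order terms cancel within each type.

**Positions of the populations.** Let $\zeta$ be a fixed smooth cutoff equal to $1$ on the balls. Integrating $\operatorname{div}(\zeta^2R^2e^{-PE^i}\nabla E^i)$ and using Lemma 3 gives

$$\rho(\zeta^2|\nabla E^i|^2)\le\frac CP\big(1+I(\rho|\pi^i)\big).$$

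Take $\rho=\nu^i$ and average over $i$. By (D3), the right side tends to zero in mean. Linearizing $\nabla E^i$ by (D4) and (D1), we obtain

$$\frac1N\sum_{i:\,v_i\in B_\gamma}\big|v_i-v_\gamma-H_\gamma^{-1}L_\gamma^*\hat u\big|=O(\varepsilon^2). \tag{D5}$$

**Outputs.** For $v$ in the balls, the function $|\bar F-\pi^i(\bar F|v)|$ is $CP^{-1/2}$-Lipschitz in $g$. Its mean under $\pi^i(\cdot|v)$ is at most $CP^{-1/2}$. By (A1) and (D3), its sum over the neurons in the balls is $o(N)$ in mean. Hence (D1), (D4) and (D5) give

$$\bar f=\sum_\gamma\hat p_\gamma\Big(M_\gamma+\big[\partial_tM(v_\gamma;t^\infty)+L_\gamma H_\gamma^{-1}L_\gamma^*\big]\hat u\Big)+O(\varepsilon^2). \tag{D6}$$

By definition, $\bar f=\sum_\gamma p_\gamma M_\gamma+\varepsilon\eta-T\hat u$. Affine independence therefore implies

$$|\hat p-p|\le C(\varepsilon+|\hat u|)+O(\varepsilon^2).$$

It follows that $|\hat p-p|\,|\hat u|=O(\varepsilon^2)$, so (D6) becomes

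$$(T+\Sigma)\hat u+\sum_\gamma(\hat p_\gamma-p_\gamma)M_\gamma=\varepsilon\eta+O(\varepsilon^2). \tag{D7}$$

It also follows that $\hat p_\gamma\ge p_\gamma/2$, except with probability $C\varepsilon^2+o(1)$.

**Exchange within a cluster.** Let $\gamma\ne\gamma'$ lie in the same cluster. Choose a regular value $h_-$ of $E_*$ in $(\Delta_{\gamma\gamma'},h)$. Let $\Omega_-$ be the component of $\{E_*<h_-\}$ that contains both codes. We may assume that it contains their balls and that $h_-+2\delta_1<h$.

Let $\bar R$ be the $\pi^i$-mean of $R$ on $\Omega_-$. The oscillation of $E^i$ on this domain is at most $h_-+2\delta_1$. The unweighted Poincaré inequality and Lemma 3 therefore give

$$\int_{\Omega_-}(R-\bar R)^2\,d\pi^i\le CP\,e^{P(h_-+2\delta_1)}I(\rho|\pi^i).$$

For $\rho=\nu^i$, the right side averaged over $i$ tends to zero in mean, by (D3). Since $\bar R^2\pi^i(\Omega_-)\le1$, we obtain

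$$\nu^i(B_\gamma)\le2\pi^i(B_\gamma\,|\,\Omega_-)+o(1), \tag{D8}$$

with an error that vanishes in the same averaged sense.

Let $d^i=\inf_{B_\gamma}E^i-\inf_{B_{\gamma'}}E^i$. On $\mathcal G$, all the $d^i$ agree up to $o(1)$ with a single bounded random variable $d$, defined by using $t$ in place of $t^i$. For fixed $x>0$, Laplace's method gives $\pi^i(B_\gamma|\Omega_-)\to0$ uniformly on $\{d^i>x\}$. This event depends only on the other neurons. Thus (D8) implies

$$\mathbb E\big[\hat p_\gamma\,1\{d>2x\}\big]\to0.$$

By the lower bound on $\hat p_\gamma$, we have $\mathbb P(d>2x)\le C\varepsilon^2+o(1)$, with $C$ independent of $x$. Exchanging the two codes and letting $x\to0$ gives $d=O(\varepsilon^2)$. Expanding the two minima by (D4) yields

$$\langle M_\gamma-M_{\gamma'},\hat u\rangle=O(\varepsilon^2). \tag{D9}$$

**Conclusion.** By part (a), (D7) and (D9), the pair $(\hat u,\hat p-p)$ solves (3) with right side $\varepsilon\eta$, up to $O(\varepsilon^2)$. Invertibility gives

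$$(\hat u,\hat p-p)=\varepsilon(u,\dot p)+O(\varepsilon^2).$$

This proves the first two formulas in (b). The third follows from (D1) and (D5).

For (c), take $\eta=M_\gamma-M_{\gamma'}$ with the two codes in different clusters. The Bayesian solution has $u=0$. A solution of (3) with $u=0$ would have $\dot p_\gamma=1$, $\dot p_{\gamma'}=-1$ and all other entries zero, which violates conservation. The two linear maps $\eta\mapsto u$ are therefore different. ∎

### 4. Proof of Corollary 1

Suppose that the network is equilibrated at $x$ and at $x+\varepsilon$, with $\varepsilon>0$ small. Its population sizes converge to the Bayesian ones at both points. Theorem 3(a) with $h=0$ then gives $|p(x+\varepsilon)-p(x)|\le C_x\varepsilon^2$. For all sufficiently small $\varepsilon$, this contradicts $p'(x)\ne0$. Every point of equilibration is thus followed by an interval containing none, so there are at most countably many. ∎

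### 5. Proof of Proposition 2

We have $\phi(z)=G(\sqrt{\pi/2}\,z)$, where $G$ is the standard normal distribution function. The density of $\phi(Z)-\frac12$ at $x$ is therefore proportional to

$$\exp\Big[\tfrac12\big(1-\tfrac2\pi\big)\,G^{-1}\big(x+\tfrac12\big)^2\Big].$$

It is even and increasing in $|x|$. By a theorem of Pólya [18], the cosine transform of a positive, nondecreasing, integrable function on an interval $(0,L)$ has only real zeros. Hadamard's factorization then gives $e^{\ell(x)}=\prod_j(1+x^2/x_j^2)$ with real $x_j$. Thus

$$\frac{\ell'(x)}{x}=\sum_j\frac{2}{x_j^2+x^2}$$

decreases from $\kappa$ to $0$ on $x>0$, with strictly negative derivative.

Symmetry and uniqueness give $t^\infty=(\tau,-\tau)$, so $E(a)=a^2/2-\ell(a\tau)$. If $\kappa\tau^2\le1$, the only code is $0$ and $\tau=Y/T$. This is impossible for $T<Y\sqrt\kappa$.

Hence $E$ has exactly three critical points: a local maximum at $0$ and nondegenerate minima at $\pm a_*$. This gives the barrier. The outputs of the two codes are

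$$M_\pm=\pm\frac{a_*}{2}(1,1)+\frac{a_*^2}{\tau}(1,-1).$$

They are distinct, and the optimality condition gives $p_\pm=\frac12$ and $Y=T\tau+a_*^2/\tau$. So the task is regular.

Now take $\eta=(1,1)$, and note that $\Phi_\xi(a)=a/2$. With one cluster, (3) is solved by $u=0$ and $\dot p_\pm=\pm1/a_*$. The test predictor then moves by $\varepsilon$.

With two clusters, $\dot p=0$. Direct differentiation gives $L_\pm^*\eta=\frac12$ and

$$\Sigma\eta=\Big(a_*^2\ell''(a_*\tau)+\frac1{4H}\Big)\eta.$$

Thus $u=u_0\eta$ with $u_0=[T+a_*^2\ell''(a_*\tau)+1/(4H)]^{-1}$. Both codes move by $\varepsilon u_0/(2H)$. The test predictor therefore moves by $\varepsilon u_0/(4H)$, which is the stated value. ∎
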